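# LevelSpanner: Replacing Contrast Rank with a Needle Dimension for Arbitrary Reward Classes

Claude

*Autonomous unpublished manuscript*

**Keywords:** causal contextual bandits, regression oracles, optimal design, star number, minimax regret

## Summary

Koppel and Shi bound the regret of causal contextual bandits by the linear rank of the interventional contrasts. We remove the linear structure. To any reward class we attach a combinatorial *needle dimension* $n$, which counts interventions that can each rise above an otherwise flat response. It is at most $2(r+1)$ at contrast rank $r$, and it can be exponentially smaller than both the rank and the Eluder dimension. A regression oracle with regret $\mathsf R$ yields bandit regret $\widetilde O(n^{3/4}\sqrt{T\mathsf R})$. A polynomial dependence on $n$ is necessary for every family of reward functions, and the exponent $3/4$ is the best possible.

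## Contribution(s)

1. We prove a high-probability regret bound for arbitrary reward classes. It has no span-gap term and allows an adversarial baseline reward.
   Context: For linear contrasts it recovers the known $\sqrt{rT\mathsf R}$ rate. The bound in terms of $n$ is the new part.
2. We prove a lower bound in terms of $n$ for every family of per-context reward functions.
   Context: It concerns the hardest class built from that family, and lets contexts restrict the available actions.
3. We show that the upper bound is sharp up to an absolute constant, including its logarithm.
   Context: This also determines the minimax rate for rewards whose level sets are hyperplanes.

## Abstract

For causal contextual bandits with needle dimension $n$, we reduce regret minimization to online regression with regret $O(n^{3/4}\sqrt{T\mathsf R\log T})$. The algorithm, LevelSpanner, slices the actions by predicted reward and explores a design within each slice. Consider classes of size $N$ built from a family closed under shrinking effects. For long horizons, their worst-case minimax regret lies between constant multiples of $n^{1/2}\sqrt{T\log N}$ and $n^{3/4}\sqrt{T\log N\log T}$. Both ends are attained.

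## 1 Causal Contextual Bandits without a Low-Rank Model

Let $\mathcal A$ be a finite set of interventions. In round $t=1,\dots,T$, an adversary who sees the past chooses a context $x_t$ and an interventional mean $\mu_t:\mathcal A_{x_t}\to[0,1]$. Here $\mathcal A_x\subseteq\mathcal A$ is the known menu at context $x$, possibly all of $\mathcal A$. The learner sees $x_t$, applies $\mathrm{do}(a_t)$, and observes $y_t\in[0,1]$ with conditional mean $\mu_t(a_t)$. Its regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(\max\mu_t-\mu_t(a_t)\big).$$

Koppel and Shi assume that the mean is realizable and that its contrasts are linear in features of rank $r$. Given an oracle with regret $\mathsf R$, their Theorems 2 and 4 state that

$$\mathrm{Reg}(T)\le\sum_t\varepsilon_{\rm span}(t)+\widetilde O\big(r\sqrt{T(\mathsf R+\log(1/\delta))}\big),$$

where $\varepsilon_{\rm span}(t)$ is the loss from playing within a pool. For linear structure, the rate $\sqrt{rT\mathsf R}$ with no such term is already known (Foster et al., 2020; Zhu et al., 2022).

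For general classes, regret is controlled by the decision-estimation coefficient (DEC; Foster et al., 2021a), a min-max quantity that must be evaluated around every possible forecast. The standard bounds on it use the Eluder dimension, the star number or two-sided designs. None of these has to be small for learning to be easy.

We show that it suffices to examine *upward* deviations from *constant* functions. Appendix A discusses related work. Our results are:

- **An upper bound for every class** (Theorem 1), under square-loss, log-loss and contrast oracles.
- **A converse for every family** (Theorem 2).
- **Sharpness** of the exponent and of the logarithm (Theorem 3).
- **Nonlinear causal models** with small needle dimension (Proposition 1).

## 2 Contrasts, Needles, and the Rank and Eluder Bottlenecks

**Assumption 1 (Contrast realizability).** For some $f^\star$ in a class $\mathcal F$ of $[0,1]$-valued functions, $\mu_t=f^\star(x_t,\cdot)+b_t$, where the baseline $b_t\in\mathbb R$ is unobserved. For each $x$, the learner knows a set $\mathcal M_x$ of functions on $\mathcal A_x$ that contains $f^\star(x,\cdot)$ and is closed under adding constants.

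One can always take $\mathcal M_x=\{f(x,\cdot)+b:f\in\mathcal F,\ b\in\mathbb R\}$. The *contrast rank* is $r=\max_x\dim\operatorname{span}(\mathcal M_x)-1$. The model of Koppel and Shi has $b_t=0$ and $\mathcal M_x=\{b+\langle w,z_x(\cdot,a_0)\rangle\}$, where $z_x$ are their contrast features and $a_0$ is any reference action.

**Definition 1 (Needle dimension).** Let $\varepsilon\ge0$. A *needle system* of size $m$ for a set of functions $\mathcal M$ consists of actions $a_i$, functions $\nu_i\in\mathcal M$ and levels $c_i\in\mathbb R$ such that, for every $i\le m$,

$$h_i:=\nu_i(a_i)-c_i>\varepsilon,\qquad \sum_{j\ne i}\big(\nu_i(a_j)-c_i\big)^2<h_i^2. \tag{1}$$

The largest such $m$ is $\mathrm{nd}_\varepsilon(\mathcal M)$. We write $\mathrm{nd}=\mathrm{nd}_0$.

The definition depends only on contrasts. Condition (1) forces $\nu_i(a_j)<\nu_i(a_i)$ for $j\neq i$, so the actions are distinct and $1\le\mathrm{nd}_\varepsilon\le|\mathcal A|$.

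### 2.1 The two bottlenecks

**Rank barrier.** Rank is unstable under mild nonlinearity. Capping a linear response on $\{\pm1\}^d$ raises the rank from $d$ to $e^{\Omega(d)}$.

**Eluder barrier.** The Eluder dimension (Russo & Van Roy, 2013) and the star number count deviations of either sign from any member of the class. They are also $e^{\Omega(d)}$ for capped responses. The needle dimension remains at most $2(d+1)$ (Proposition 1).

## 3 Level Spanners

### 3.1 Regression oracles

We assume one of the following online oracles. Its regret is at most $\mathsf R\ge0$ on every sequence of at most $T$ examples, and it may be improper.

- **(Sq)** Here $b_t=0$. The oracle predicts rewards in $[0,1]$ and competes with $\mathcal F$ in square loss.
- **(Log)** Here $b_t=0$, and the reward is a known function of a categorical outcome. The oracle predicts the law of the outcome and competes with the true law in log loss.
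- **(Con)** The baselines are arbitrary. The oracle receives inputs $(x,a,a')$, with $a<a'$ in a fixed order. Labels and predictions lie in $[-1,1]$. It competes in square loss with the contrasts $f(x,a)-f(x,a')$, $f\in\mathcal F$.

### 3.2 Designs for level sets

Fix a context and write $\mathcal M=\mathcal M_x$. Let $n\ge\mathrm{nd}_\varepsilon(\mathcal M)$ be an integer, and write $\|g\|_q^2=\mathbb E_{a\sim q}\,g(a)^2$.

**Lemma 1 (One-sided design).** Every nonempty $B\subseteq\mathcal A_x$ carries a distribution $q_B$ such that

$$\max_B\nu-c\le\varepsilon+2\sqrt n\,\|\nu-c\|_{q_B}\qquad\text{for all }\nu\in\mathcal M,\ c\in\mathbb R. \tag{2}$$

### 3.3 Policy construction: gaps and slices

Inequality (2) compares $\nu$ only with constants, so we apply it on slices where the forecast is nearly constant. A slice with predicted gap $s$ may have width of order $s/\sqrt n$, because the gap absorbs the resulting error.

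Let $\hat\nu$ be a forecast with gaps $\widehat\Delta=\max\hat\nu-\hat\nu\le1$, and let $\gamma>0$. For $j\ge0$ define

$$k=\lceil4\sqrt n\rceil,\qquad s_j=\frac{4n(k+1)}{\gamma}\Big(1+\frac1k\Big)^j,\qquad B_j=\{a:s_j\le s_0+\widehat\Delta(a)<s_{j+1}\}.$$

The policy is

$$p=\sum_{j:B_j\ne\emptyset}\frac{4n}{\gamma s_j}\,q_{B_j}+\text{(the remaining mass on a maximizer of }\hat\nu). \tag{3}$$

This is a distribution because $\sum_{j\ge0}4n/(\gamma s_j)=1$.

**Lemma 2 (DEC certificates).** Consider the inequality

$$\max\nu-\mathbb E_p\nu\le\varepsilon+\frac{G}{\gamma}+\gamma\|\nu-\hat\nu\|_p^2\qquad\text{for all }\nu\in\mathcal M. \tag{4}$$

(a) The policy (3) satisfies (4) with $G=120\,n^{3/2}\log(e+\gamma/n^{3/2})$.

(b) Some distribution $p$ satisfies (4) with $G=r+1$.

Part (b) is known. We include it so that the final bound also covers the best linear rate.

### 3.4 Algorithm

**Algorithm 1 (LevelSpanner).** In round $t$:

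1. Form a forecast $\hat\nu_t$.
   - Under (Sq) or (Log), use the predicted mean reward.
   - Under (Con), extend the predictions to an antisymmetric matrix $\hat\tau_t$ on the menu. This matrix game has value zero. Choose a distribution $\pi_t$ such that $\hat\nu_t(a):=\mathbb E_{a'\sim\pi_t}\hat\tau_t(a,a')\le0$ for all $a$.
2. Compute $p_t$ from $\hat\nu_t$ by Lemma 2.
3. Act and update.
   - Under (Sq) or (Log), play $a_t\sim p_t$ and give the observation to the oracle.
   - Under (Con), draw one action from $p_t$ and one from $\pi_t$ independently, and play one of them by a fair coin. If they differ, call them $a<a'$. Give the oracle $(x_t,a,a')$, with label $2y_t-1$ if $a$ was played and $1-2y_t$ otherwise.

The oracle is updated at most once per round. Each $q_B$ solves a zero-sum game, and in cases (i) and (ii) of Proposition 1 a G-optimal design on $B$ suffices. We do not claim running time sublinear in $|\mathcal A|$.

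## 4 High-Probability and Minimax Regret without Rank or Eluder Scaling

### 4.1 Upper bound

**Theorem 1 (Regret for arbitrary classes).** Suppose Assumption 1 holds and one of the three oracles is available. Fix $\varepsilon\ge0$, $\delta\in(0,1)$ and an integer $n\ge\max_x\mathrm{nd}_\varepsilon(\mathcal M_x)$. Put

$$\Lambda=\mathsf R+\log\frac2\delta,\qquad D=\min\Big\{r+1,\ n^{3/2}\log\Big(e+\frac{T}{n^{3/2}\Lambda}\Big)\Big\}.$$

Run Algorithm 1 with $\gamma=\sqrt{DT/\Lambda}$, using the part of Lemma 2 that corresponds to the smaller term in $D$. With probability at least $1-\delta$,

$$\mathrm{Reg}(T)\le\varepsilon T+370\sqrt{DT\Lambda}.$$

The proof is in Appendix B. With $\varepsilon=0$ and rewards rescaled to $[0,1]$, this bound implies those of Koppel and Shi, without their span gap or their clipping of probabilities. It remains useful when $r$ is exponentially large.

### 4.2 Lower bounds

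Let $\mathcal M$ be a family of functions on $\mathcal A$ that is closed under adding constants. Consider all choices of contexts, menus and classes $\mathcal F$ with $|\mathcal F|\le N$ in which each $f(x,\cdot)$ agrees on $\mathcal A_x$ with a member of $\mathcal M$. Let $\mathfrak R(\mathcal M;T,N)$ be the supremum of their minimax expected regrets.

Exponential weights gives $\mathsf R=O(\log N)$. For $N\ge T\ge2$, Theorem 1 with $\delta=1/N$ therefore bounds $\mathfrak R$, with $\Lambda$ of order $\log N$.

Call $\mathcal M$ *shrinkable* if $\lambda\mathcal M\subseteq\mathcal M$ for $0<\lambda\le1$. We use the size condition

$$\log N\ge16+6\log\big(T\log(2|\mathcal A|)\big). \tag{5}$$

**Theorem 2 (Necessity for every family).** Assume (5), $0<\varepsilon\le1/4$ and $n=\mathrm{nd}_\varepsilon(\mathcal M)\ge24$.

(a) If all contrasts in $\mathcal M$ are at most $1/8$, then $\mathfrak R\ge\frac1{96}\min\{\varepsilon T,\ n\log N\}-1$.

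(b) If $\mathcal M$ is shrinkable, then $\mathfrak R\ge\frac1{384}\min\{\varepsilon T,\ \sqrt{nT\log N}\}-1$.

By (a), average regret stays of order at least $\varepsilon$ until $T/\log N$ is of order $n/\varepsilon$. By Theorem 1, it is $O(\varepsilon)$ once $T/\log N$ reaches $\widetilde O(n^{3/2}/\varepsilon^2)$. The needle dimension thus determines the required horizon up to a polynomial. The rate in (b) is attained by the family of all functions on $n$ actions, for which $r+1=n$.

**Theorem 3 (Sharpness).** There is an absolute constant $c_0>0$ with the following property. Let $n\ge2570$, $\log N\ge16+12\log T$ and $T\ge n^{3/2}\log N$. Let

$$1\le\omega\le\log\Big(e+\frac{T}{n^{3/2}\log N}\Big).$$

Then some shrinkable family with $\mathrm{nd}(\mathcal M)\le n$ has

$$\mathfrak R(\mathcal M;T,N)\ge c_0\,n^{3/4}\sqrt{\omega\,T\log N}.$$

If also $\omega\le\sqrt n$, this family has level rank at most $n$ with distortion $3$, in the sense of Definition 2.

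The largest allowed $\omega$ matches Theorem 1 up to an absolute constant. Both lower bounds are proved in Appendix C. They use i.i.d. contexts, Bernoulli rewards and $b_t=0$. In Theorem 3 every action is always available.

### 4.3 Nonlinear structure and sufficiency

**Definition 2 (Level rank).** A family $\mathcal M$ has *level rank* at most $d$ with *distortion* $\kappa$ if there is a map $\phi:\mathcal A\to\mathbb R^d$ with the following property. For every $\nu\in\mathcal M$ and $c\in\mathbb R$, there are an affine function $\ell$ and numbers $\lambda_a\in[1,\kappa]$ such that

$$\nu(a)-c=\lambda_a\,\ell(\phi(a))\qquad\text{for all }a.$$

Each level set is thus cut out by an affine equation, whose direction may change arbitrarily with the level. Contrast rank $r$ gives level rank at most $r$ with $\kappa=1$.

**Proposition 1 (Sufficient structural conditions).**

(i) *Level rank.* Level rank $d$ with distortion $\kappa$ implies $\mathrm{nd}\le(1+\kappa^2)(d+1)$.

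(ii) *Outcome feedback.* Suppose each $\nu(a)$ solves $y=F(y,\phi(a))$, where $\phi(a)\in\mathbb R^d$ is a known mediator and $F$ depends on $\nu$. Suppose $F(y,\cdot)$ is affine and each $F(\cdot,\phi(a))$ is $\lambda$-Lipschitz, with $\lambda<1$. Then the level rank is at most $d$, with $\kappa=(1+\lambda)/(1-\lambda)$.

(iii) *Saturation.* For any $\mathcal M$, the family of all $\psi\circ\nu$, with $\nu\in\mathcal M$ and $\psi:\mathbb R\to\mathbb R$ concave and nondecreasing, has needle dimension at most $\mathrm{nd}(\mathcal M)$.

(iv) *Separation.* The family $\{\min(\langle w,a\rangle+b,\,b')\}$ on $\{\pm1\}^d$ has $\mathrm{nd}\le2(d+1)$. Its contrast rank is $e^{\Omega(d)}$. So are its star number and Eluder dimension at every scale below $1/2$.

**Remark 1.** Take $n=d$ in Theorem 3 and suppose $\log T\le\sqrt d$. By Theorem 1 and part (i), the worst-case minimax regret at level rank $d$ and distortion $3$ is

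$$\Theta\Big(d^{3/4}\sqrt{T\log N\,\log\big(e+T/(d^{3/2}\log N)\big)}\Big).$$

## 5 Conclusion and Future Work

When menus may vary, needles over a flat background are the only obstacle to learning from a regression oracle, up to polynomial factors. Neither low rank nor small Eluder dimension is needed. It remains open to implement (3) for the models of Proposition 1 without enumerating the actions, and to obtain first-order versions of the bound.

# Supplementary Materials

## A Further Discussion of Related Work

| Reference | Structure | Regret, omitting logarithms |
|---|---|---|
| Koppel and Shi | contrast rank $r$ | span gap $+\ r\sqrt{T\mathsf R}$ |
| Foster et al. (2020); Zhu et al. (2022) | linear in $r$ features | $\sqrt{rT\mathsf R}$ |
| Foster et al. (2021a) | Eluder dimension $\mathfrak e$, star number $\mathfrak s$ | $\sqrt{\min(\mathfrak e,\mathfrak s^2)T\mathsf R}$ |
| Qin & Zhang (2026) | known link with slope ratio $\kappa$, offline oracle | $\kappa\sqrt{rT\log N}$ |
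| **This work** | any class, needle dimension $n$ | $\min(\sqrt r,n^{3/4})\sqrt{T\mathsf R}$ |

**Complexity measures.** Definition 1 is a one-sided, constant-centred variant of the star number (Hanneke & Yang, 2015; Foster et al., 2021b). Hanneke (2024) studies the choice of centre for classifiers. Lemma 1 is a one-sided relative of the F-design (Agarwal et al., 2024; Qin & Zhang, 2026).

Lemma 2 bounds the DEC. Playing the DEC minimizer therefore attains our bound and the earlier DEC bounds simultaneously. The passage from (4) to regret, and inverse gap weighting itself, are standard (Abe & Long, 1999; Foster & Rakhlin, 2020).

The haystack dimension of Amin et al. (2011) is a different quantity, defined for a fixed action set. In that setting Brukhim et al. (2025) rule out a characterization of learnability by a combinatorial dimension. Theorem 2 is consistent with this because menus may vary.

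**Links.** Unknown links have been studied for convex ridge losses on convex domains (Lattimore, 2021; Bakhtiari et al., 2025) and for randomly drawn arms (Kang et al., 2026). Grouping actions by predicted level also occurs in the information-ratio analyses of convex bandits.

**Baselines.** Cancelling a baseline by randomization is the idea behind semiparametric bandits (Krishnamurthy et al., 2018; Carranza et al., 2023). Our use of a symmetric game and of a pairwise oracle follows dueling bandits (Dudík et al., 2015; Saha & Krishnamurthy, 2022).

**Lower bounds.** Lemma 4 uses a finite random class to imitate an adversary who redraws the model in each round, as in Foster et al. (2022). It is in the spirit of soft covering (Wyner, 1975). For unstructured actions, see Agarwal et al. (2012) and Chase et al. (2025).

## B Proof of Theorem 1

We use the minimax theorem for a bilinear payoff in which one player ranges over a finite-dimensional simplex and the other over finitely supported priors on an arbitrary set.

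### B.1 Proof of Lemma 1

Consider the triples $(a,\nu,c)$ with $a\in B$, $\nu\in\mathcal M$ and $h:=\nu(a)-c>\varepsilon$. It suffices to find $q$ on $B$ with $\|\nu-c\|_q^2/h^2\ge1/(4n)$ for every triple.

Suppose there is no such $q$. The minimax theorem then gives a finitely supported prior on triples with

$$\mathbb E\big[(\nu(b)-c)^2/h^2\big]<\frac1{4n}\qquad\text{for every }b\in B.$$

Draw $2n$ independent triples from this prior. Call $i$ *good* if $\sum_{j\ne i}(\nu_i(a_j)-c_i)^2/h_i^2<1$. By independence this sum has mean below $1/2$, so $i$ is good with probability above $1/2$. Some realization therefore has more than $n$ good indices. These form a needle system, which contradicts $n\ge\mathrm{nd}_\varepsilon(\mathcal M)$. ∎

### B.2 Proof of Lemma 2

**Part (a).** Subtract $\max\hat\nu$ from both $\nu$ and $\hat\nu$, so that $\hat\nu=-\widehat\Delta$. Put $\mathcal E=\|\nu-\hat\nu\|_p^2$.

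*Step 1: The best action.* Let $B_j$ contain a maximizer of $\nu$. Put $c=s_0-s_j$ and $q=q_{B_j}$. On $B_j$ we have $|\hat\nu-c|\le s_j/k$. By (3), $\|\nu-\hat\nu\|_q^2\le\gamma s_j\mathcal E/(4n)$. Lemma 1 and the triangle inequality give

$$\max\nu-c\le\varepsilon+\frac{2\sqrt n\,s_j}{k}+\sqrt{\gamma s_j\mathcal E}\le\varepsilon+\frac{s_j}2+\frac{s_j}2+\frac{\gamma\mathcal E}2.$$

Hence $\max\nu\le\varepsilon+s_0+\gamma\mathcal E/2$.

*Step 2: The cost of exploration.* A nonempty slice has $s_j\le s_0+1$. The number $J$ of nonempty slices is therefore at most $1+2k\log(1+1/s_0)$. Since $\widehat\Delta\le2s_j$ on $B_j$, each slice contributes at most $8n/\gamma$ to $\mathbb E_p\widehat\Delta$. Thus

$$-\mathbb E_p\nu\le\mathbb E_p\widehat\Delta+\sqrt{\mathcal E}\le\frac{8nJ}\gamma+\frac1{2\gamma}+\frac{\gamma\mathcal E}2.$$

*Step 3: Combine.* Adding the two bounds gives (4) with $G=4n(k+1)+8nJ+1/2$. We have $k\le5\sqrt n$ and $s_0\ge n^{3/2}/\gamma$. So this value is at most $33n^{3/2}+80n^{3/2}\log(1+\gamma/n^{3/2})$, which proves (a).

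**Part (b).** This is the argument of Russo & Van Roy (2016), dualized as in Foster et al. (2021a). Write $\nu=\langle\theta,\varphi(\cdot)\rangle$ with $\varphi(a)\in\mathbb R^{r+1}$. Given a finitely supported prior, let $\bar\theta=\mathbb E\theta$, let $p$ be the law of a maximizer $a_\nu$, and let $V=\mathbb E_p\varphi\varphi^\top$. Then

$$\mathbb E[\max\nu-\mathbb E_p\nu]=\mathbb E\langle\theta-\bar\theta,\varphi(a_\nu)\rangle\le\gamma\,\mathbb E\|\theta-\bar\theta\|_V^2+\frac{\mathbb E\|\varphi(a_\nu)\|^2_{V^+}}{4\gamma}.$$

The last numerator equals $\operatorname{rank}V\le r+1$. Since the mean minimizes squared error, $\mathbb E\|\theta-\bar\theta\|_V^2\le\mathbb E\|\nu-\hat\nu\|_p^2$. The minimax theorem now gives a single $p$ that satisfies (4) for all $\nu$. ∎

### B.3 From oracle regret to prediction error

Let $\mathbb E_t$ condition on the past, $x_t$ and $\mu_t$. Put $\nu_t=\mu_t$ under (Sq) and (Log), and $\nu_t=\mu_t-\mathbb E_{\pi_t}\mu_t$ under (Con). Then $\nu_t\in\mathcal M_{x_t}$. Let $\mathcal E_t=\|\nu_t-\hat\nu_t\|_{p_t}^2$.

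**Lemma 3.** With probability at least $1-\delta/2$, $\sum_t\mathcal E_t\le64\Lambda$.

*Proof.* Let $X_t$ be the oracle's loss minus that of the true model, with $X_t=0$ if there is no update. Then $\sum_tX_t\le\mathsf R$.

Under (Con), the label has conditional mean $\mu_t(a)-\mu_t(a')=f^\star(x_t,a)-f^\star(x_t,a')$. So under both (Sq) and (Con), the true model is the conditional mean of the label. Let $e_t$ be the prediction minus this mean, with $e_t=0$ if there is no update. Then $\mathbb E_tX_t=\mathbb E_te_t^2$, $|X_t|\le4$ and $X_t^2\le16e_t^2$.

Moreover, $\mathbb E_te_t^2\ge\mathcal E_t$. This is an equality under (Sq), and under (Con) it is Jensen's inequality over the draw from $\pi_t$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get

$$\mathbb E_te^{-X_t/32}\le1-\mathcal E_t/64.$$

Thus $\exp(\sum_t(\mathcal E_t/64-X_t/32))$ has mean at most one. Markov's inequality gives $\sum_t\mathcal E_t\le2\mathsf R+64\log(2/\delta)$ with the stated probability.

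Under (Log), the mean of $e^{-X_t/2}$ given $a_t$ is the Hellinger affinity of the true and predicted laws. This is at most $1-\mathrm{TV}^2/2$, where $\mathrm{TV}$ is their total variation distance. The two mean rewards differ by at most $\mathrm{TV}$, so $\mathbb E_te^{-X_t/2}\le1-\mathcal E_t/2$. The same argument gives $\sum_t\mathcal E_t\le\mathsf R+2\log(2/\delta)$. ∎

### B.4 High-probability regret

We first check that (4) holds with $G\le240D$. This is clear for Lemma 2(b). For Lemma 2(a), put $u=T/(n^{3/2}\Lambda)$. Then $\gamma/n^{3/2}=\sqrt{u\log(e+u)}\le e+u$, so $\log(e+\gamma/n^{3/2})\le2\log(e+u)$.

Under (Sq) and (Log), the conditional expected regret in round $t$ is $\max\nu_t-\mathbb E_{p_t}\nu_t$. Under (Con), it is this quantity plus $\frac12\mathbb E_{p_t}\nu_t$. There $\hat\nu_t\le0$, so the extra term is at most $\frac12\sqrt{\mathcal E_t}\le\gamma\mathcal E_t+1/(16\gamma)$. In all three cases the conditional expected regret is at most

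$$\varepsilon+241D/\gamma+2\gamma\mathcal E_t.$$

By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$ the regret exceeds the sum of these conditional expectations by at most $\sqrt{T\Lambda}$. Together with Lemma 3, this gives

$$\mathrm{Reg}(T)\le\varepsilon T+\frac{241DT}\gamma+128\gamma\Lambda+\sqrt{T\Lambda}\le\varepsilon T+370\sqrt{DT\Lambda}.\qquad∎$$

## C Proof of Theorems 2–3

### C.1 From a hard prior to a hard finite class

**Lemma 4.** Assume (5) and let $\beta,\gamma>0$. Let $\Pi$ be a finitely supported prior on members of $\mathcal M$ that map $B\subseteq\mathcal A$ into $[1/4,3/4]$, and let $\bar\nu$ be its mean. Suppose that

$$\mathbb E_\Pi\max_B\nu-\bar\nu(a)\ge\beta+\gamma\operatorname{Var}_\Pi\nu(a)\qquad\text{for all }a\in B. \tag{6}$$

Then $\mathfrak R(\mathcal M;T,N)\ge\min\{\beta T,\ \gamma(\log N)/16\}-1$.

*Proof.* Replacing $\gamma$ by $\min\{\gamma,16\beta T/\log N\}$ preserves (6) and does not change the conclusion. Since $\beta\le1$, we may assume $\gamma\le T$.

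*Step 1: The class.* The menu is always $B$. The context $x_t=(\nu_{t,1},\dots,\nu_{t,N})$ consists of fresh independent draws from $\Pi$. The class consists of the coordinate maps $f_j(x_t,\cdot)=\nu_{t,j}$.

Fix a learner. Let $\mathbb P_j$ be the law of the interaction with Bernoulli rewards and $f^\star=f_j$. Let $\mathbb P_0$ be the law when the rewards are instead Bernoulli with mean $\bar\nu(a_t)$. Let $Z_{t,j}$ be the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ over the rounds before $t$. Define

$$v_{t,j}=(\nu_{t,j}(a_t)-\bar\nu(a_t))^2,\qquad I_{t,j}=\mathbf 1\Big\{\sum_{s<t}v_{s,j}\le\tfrac1{16}\log N\Big\},\qquad W_{t,j}=Z_{t,j}I_{t,j}.$$

Under $\mathbb P_0$, given the past, $x_t$ and $a_t$, the one-step likelihood ratio has second moment

$$1+\frac{v_{t,j}}{\bar\nu(a_t)(1-\bar\nu(a_t))}\le e^{16v_{t,j}/3}.$$

So $Z_{t,j}^2\exp(-\frac{16}3\sum_{s<t}v_{s,j})$ is a supermartingale. It follows that $\mathbb E_0W_{t,j}^2\le N^{1/3}$.

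*Step 2: The context reveals little.* Let $F(\nu,a)\in[0,1]$ and $\bar F(a)=\mathbb E_\Pi F(\nu,a)$. A change of measure gives

$$\Big|\frac1N\sum_j\mathbb E_j\,I_{t,j}\big(F(\nu_{t,j},a_t)-\bar F(a_t)\big)\Big|\le\frac1N\,\mathbb E_0\max_{a\in B}\Big|\sum_jW_{t,j}\big(F(\nu_{t,j},a)-\bar F(a)\big)\Big|.$$

The weights $W_{t,j}$ are fixed before $x_t$ is drawn. By Hoeffding's maximal inequality and Jensen's inequality, the right side is at most

$$\frac1N\Big(\log(2|B|)\sum_j\mathbb E_0W_{t,j}^2\Big)^{1/2}\le N^{-1/3}\sqrt{\log(2|\mathcal A|)}=:\eta.$$

Condition (5) gives $2T^2\eta\le1$.

*Step 3: Sum over rounds.* Apply Step 2 to $F=\max_B\nu-\nu(a)$ and to $F=(\nu(a)-\bar\nu(a))^2$, and use (6). Since regret is nonnegative in every round,

$$\frac1N\sum_j\mathbb E_j\mathrm{Reg}(T)\ge\frac1N\sum_j\mathbb E_j\sum_tI_{t,j}(\beta+\gamma v_{t,j})-(1+\gamma)T\eta.$$

On every path, either $I_{t,j}=1$ for all $t\le T$, or $\sum_tI_{t,j}v_{t,j}>(\log N)/16$. The error term is at most one, which proves the lemma. ∎

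### C.2 Proof of Theorem 2

Consider a needle system of size $n\ge24$ whose heights lie in $[h_-,h_+]\subseteq(0,1/4]$. Put $M_{ij}=(\nu_i(a_j)-c_i)/h_i$, so that $M_{ii}=1$ and $|M_{ij}|\le1$. The squared off-diagonal entries sum to less than $n$. Hence $S=\{j:\sum_iM_{ij}^2\le3\}$ has size $m\ge n/2\ge12$.

Let $B=\{a_j:j\in S\}$, and let $H$ be the harmonic mean of $(h_i)_{i\in S}$. For $i\in S$, give the function $\frac12+\nu_i-c_i$ probability $H/(mh_i)$. These functions map $B$ into $[1/4,3/4]$, and $\mathbb E\max_B\nu=\frac12+H$. For $j\in S$,

$$\bar\nu(a_j)-\tfrac12=\frac Hm\sum_{i\in S}M_{ij}\le H\sqrt{3/m}\le\frac H2,\qquad\operatorname{Var}\nu(a_j)\le\frac Hm\sum_{i\in S}h_iM_{ij}^2\le\frac{3Hh_+}m.$$

So (6) holds with $\beta=H/4$ and $\gamma=m/(12h_+)$. Lemma 4 gives

$$\mathfrak R\ge\min\Big\{\frac{h_-T}4,\ \frac{n\log N}{384\,h_+}\Big\}-1. \tag{7}$$

(a) Take a system witnessing $\mathrm{nd}_\varepsilon=n$. Every row of $M$ has an entry with $|M_{ij}|\le1/2$, so $h_i/2\le\nu_i(a_i)-\nu_i(a_j)\le1/8$. Apply (7) with $h_-=\varepsilon$ and $h_+=1/4$.

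(b) Shrink each pair $(\nu_i,c_i)$ so that its height is $h=\min\{\varepsilon,\sqrt{n(\log N)/T}\}$. Apply (7) with $h_-=h_+=h$, and note that $n(\log N)/h\ge hT$. ∎

### C.3 Proof of Theorem 3

*Step 1: A staircase.* Choose a prime $P\in[n/10,n/5]$, so that $P\ge257$. Put

$$\rho=\frac8{\sqrt P}\le\frac12,\qquad u=\frac{T}{P^{3/2}\log N}\ge1,\qquad L=\Big\lceil\frac{\omega\sqrt P}{32}\Big\rceil.$$

Note that $\omega\le\log(e+u)$. There is one *safe* action, with gap $\Delta=0$. For each $j=0,\dots,L-1$ there is a *step* of $P$ actions, with gap $\Delta=\frac14(1-\rho)^j$. Unequal gaps satisfy

$$|\Delta(a)-\Delta(b)|\ge\rho\max\{\Delta(a),\Delta(b)\}. \tag{8}$$

Since $1-\rho\ge e^{-2\rho}$, the smallest positive gap is at least $\frac14e^{-\omega/2}\ge1/(8\sqrt u)$.

Let $\nu_\varnothing=-\Delta$. For each action $a$ other than the safe one, let $\nu_a$ agree with $\nu_\varnothing$ except that $a$ is *raised* to $\nu_a(a)=\Delta(a)$. Let $\mathcal M$ be the closure of these functions under shrinking and adding constants. These operations do not change the needle dimension or the level rank.

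*Step 2: Needle dimension.* Take a needle system, ordered so that $\Delta(a_1)\ge\dots\ge\Delta(a_m)$. Let $\nu$, $c$ and $h$ be the function, level and height belonging to $a_m$. Since $a_m$ is the strict maximizer of $\nu$ among these actions, none of the others is raised. Hence the numbers $e_j=|\Delta(a_j)+c|$ satisfy $\sum_{j<m}e_j^2<h^2$.

If $j+P<m$, then $a_j$ and $a_{j+P}$ have different gaps, so (8) gives $e_j+e_{j+P}\ge\rho\Delta(a_j)$. Consequently

$$h\le\Delta(a_m)-c\le2\Delta(a_j)+e_j\le\frac3\rho(e_j+e_{j+P}).$$

Thus $e_j^2+e_{j+P}^2\ge\rho^2h^2/18$. Summing over $j$ gives $m-1-P\le36/\rho^2$, and so $m\le2P\le n$.

*Step 3: A hard prior.* Put $\gamma=P^{3/2}\sqrt{u\omega}$. Give $\frac12+\nu_a$ probability $\Pi_a=1/(8\gamma\Delta(a))$, and give the remaining mass to $\frac12+\nu_\varnothing$. This is valid because a geometric sum gives

$$\sum_a\Pi_a\le\frac1{8\gamma}\cdot\frac{8\sqrt u\,P}{\rho}\le\frac18.$$

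The expected maximum is $\frac12+\beta$, where $\beta=PL/(8\gamma)$. Each action $a$ has mean at most $\frac12-\Delta(a)/2$ and variance at most $\Delta(a)/(2\gamma)$. So (6) holds with $B=\mathcal A$.

Since $\omega\le2u$, we have $|\mathcal A|\le1+P^{3/2}\omega\le T$. Condition (5) therefore follows from the hypothesis on $N$. Finally, $\gamma^2\log N=P^{3/2}\omega T$ gives $\beta T\ge\gamma(\log N)/256$. By Lemma 4,

$$\mathfrak R\ge\frac{P^{3/4}\sqrt{\omega T\log N}}{256}-1.$$

The first term exceeds $2$, so the stated lower bound follows.

*Step 4: Level rank.* Suppose $\omega\le\sqrt n$, so that $L\le P$. To the $l$-th action on step $j$, assign the unit vector

$$\xi=P^{-1/2}\big(e^{2\pi\mathrm i(jt^2+lt)/P}\big)_{t\in\mathbb Z_P}\in\mathbb C^P\cong\mathbb R^{2P}.$$

Assign $\xi=0$ to the safe action. Vectors on one step are orthonormal. Vectors on different steps have inner products of modulus $P^{-1/2}=\rho/8$, by the quadratic Gauss sum (Wootters & Fields, 1989). Use the features $\phi=(\Delta,\xi,\Delta\xi)$, whose dimension is $4P+1\le n$.

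The function $\nu_\varnothing-c$ is already affine in $\phi$. Fix $\nu_a$ and $c$, and put $g(b)=\operatorname{Re}\langle\xi_a,\xi_b\rangle$. Define

$$\theta(b)=\begin{cases}2\Delta(a)\,g(b)\,\dfrac{\Delta(b)+c}{\Delta(a)+c}&\text{if }|\Delta(a)+c|\ge\rho\Delta(a)/2,\\[2mm]2\Delta(a)\,g(b)&\text{otherwise.}\end{cases}$$

In both cases $\theta$ is linear in $\phi$ and $\theta(a)=2\Delta(a)$. We claim that $|\theta(b)|\le\frac12|\Delta(b)+c|$ for $b\ne a$.

In the first case this follows from $|g(b)|\le\rho/8$. In the second case, $\theta(b)=0$ if $b$ is on the step of $a$. For any other $b$, (8) gives $|\Delta(b)+c|\ge\rho\Delta(a)/2$, while $|\theta(b)|\le\rho\Delta(a)/4$. This proves the claim.

The affine function $-\Delta-c+\theta$ therefore equals $\nu_a-c$ up to a factor in $[1/2,3/2]$ at every action. Multiplying it by $2/3$ verifies Definition 2 with $\kappa=3$. ∎

## D Nonlinear Geometry: Proof of Proposition 1

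**(i)** Take a needle system of size $m$, and let $\ell_i$ be the affine function for $(\nu_i,c_i)$. The matrix $M_{ij}=\ell_i(\phi(a_j))/\ell_i(\phi(a_i))$ has unit diagonal and rank at most $d+1$. We have $\ell_i(\phi(a_i))\ge h_i/\kappa$ and $|\ell_i(\phi(a_j))|\le|\nu_i(a_j)-c_i|$, so $\|M\|_F^2\le m(1+\kappa^2)$. The standard trace bound (see Alon, 2009) gives

$$m^2=(\operatorname{tr}M)^2\le\operatorname{rank}(M)\,\|M\|_F^2\le(d+1)\,m\,(1+\kappa^2).$$

**(ii)** The function $F(c,\phi(a))-c$ is affine in $\phi(a)$. It differs from $\nu(a)-c$ by

$$|F(c,\phi(a))-F(\nu(a),\phi(a))|\le\lambda|\nu(a)-c|.$$

Dividing it by $1+\lambda$ gives the required $\ell$.

**(iii)** Take a needle system of size at least two for the composed family, and fix its $i$-th member $(\psi\circ\nu,c)$, of height $h$. Put $v^\star=\nu(a_i)$. For $j\ne i$ we have $\psi(\nu(a_j))<\psi(v^\star)$, and so $\nu(a_j)<v^\star$.

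In particular $\psi$ is nonconstant. Being concave and nondecreasing, it is continuous and unbounded below. So some $v_0<v^\star$ has $\psi(v_0)=c$. Chord slopes of a concave function decrease, which gives

$$\frac{|v-v_0|}{v^\star-v_0}\le\frac{|\psi(v)-c|}{h}\qquad\text{for all }v\le v^\star.$$

Thus $(\nu,v_0)$ satisfies (1), with $\varepsilon=0$, on the same actions. Doing this for every $i$ gives a needle system for $\mathcal M$ of the same size.

**(iv)** The bound on $\mathrm{nd}$ follows from (i) with $\kappa=1$ and from (iii).

For the remaining claims we use the usual ReLU construction (Dong et al., 2021). By Hoeffding's inequality and a union bound, there are $K=\lfloor e^{d/16}\rfloor$ vertices $a_i$ whose pairwise inner products are at most $d/2$. The function $\min(0,\frac12-\langle a_i,a\rangle/d)$ equals $-\frac12$ at $a_i$ and vanishes at every other $a_j$. These $K$ functions are linearly independent, so $r\ge K-1$. Comparing each of them with the zero function shows that the star number and the Eluder dimension are at least $K$ at every scale below $1/2$. ∎
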